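# Passive Control Barrier Functions Match Perfect Diagnosis for Nondegenerate Nonlinear Systems with Finitely Many Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with failed actuators can be kept safe actively, by diagnosing the failure, or passively, by one feedback that serves all failure patterns. Passive schemes based on control barrier functions (CBFs) impose one constraint per pattern, and these constraints may conflict. In this paper, we show how to remove the conflict. We consider smooth control-affine systems with a compact convex input set, a compact safe region, and finitely many fault patterns, where faults may accumulate at unknown times. Under a nondegeneracy assumption on the vector fields, if continuous feedback laws that know the fault exactly and instantly are robustly safe, then so is a single smooth, memoryless, time-invariant feedback. Moreover, CBFs that are strictly feasible one at a time become jointly feasible after an arbitrarily small uniform perturbation. For polynomial data, this gives a complete sum-of-squares (SOS) certificate. On nondegenerate regions without equilibria, a passive feedback also reproduces the fault-aware input in time average, and tolerates measurement errors of the best possible order. An example shows that the assumption cannot be dropped and that one common barrier function does not suffice.

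## I. Introduction

A safety-critical system must stay in its safe region even after some of its actuators fail. CBFs enforce safety through linear constraints on the input [2], but each constraint depends on which actuators still work.

Active fault-tolerant control identifies the fault and reconfigures. Passive fault-tolerant control applies one law to all faults. It needs no diagnosis, but is generally regarded as more conservative [3]. Zhang, Li and Clark [1, Sec. VI] proposed a passive scheme that imposes a CBF constraint for every failure pattern on the same input. They prove safety provided that the constraints have a common solution, and give an SOS test for this property. When the test fails, it is not known whether the barrier functions were badly chosen or whether diagnosis is indispensable.

In this paper, we show that, for nondegenerate systems, diagnosis can be dispensed with. We compare passive control with an ideal benchmark, which is told the current fault and at once switches to a continuous feedback designed for it. The intuition behind our construction is that the state can store the diagnosis. We place thin channels in the state space, each carrying the input intended for one fault and aligned with the resulting motion. A plant with that fault soon enters a channel and travels along it. Plants with other faults cross it quickly.

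Our contributions are as follows.

- Under Assumption 1, we prove that robust safety with the ideal benchmark is equivalent to robust safety with one smooth static feedback, and to joint feasibility of a bank of polynomial CBFs (Theorem 1). Input constraints are included, and no relative degree is assumed.
- Under the same assumption and for polynomial data, we deduce that passive SOS certificates are complete (Corollary 1).
- On compact sets of separating states where no plant can rest, we show that a static feedback imitates the fault-aware input with a delay of order $\ell$, under measurement errors of order $\ell$. Controllers with memory cannot improve this order (Theorem 2 and Proposition 2).
- For two-sided, nonvanishing actuators, we show that a memoryless time-periodic feedback needs no rank or equilibrium condition (Corollary 2).

These are existence results. The feedbacks vary rapidly in space, and our robustness constants can be very small.

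Section II discusses related work, and Section III gives the model. Section IV proves the safety theorem. Section V treats emulation and joint safety and stability. Section VI presents a case study, and Section VII concludes.

## II. Related Work

Passive fault tolerance has mostly been studied as simultaneous stabilization. Stoustrup and Blondel [4] construct one dynamic compensator for a linear plant with a single sensor or actuator failure. Ho-Mock-Qai and Dayawansa [5] obtain simultaneous Lyapunov stability by continuous nonlinear feedback, and periodic compensation is treated in [6]. These results do not preserve prescribed state and input constraints. In discrete time, static feedback cannot stabilize every compact family of stabilizable plants [7]. For switched linear systems, memory can be removed from a stabilizing controller [8], but that result does not remove knowledge of the mode.

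Converse theorems for barrier functions of a single system appear in [9]–[11]. The implication (a)$\Rightarrow$(b) of Theorem 1 is a variant of those results. The tests in [1], [12], [13] verify the feasibility of given barrier constraints. We instead show that feasible constraints exist. The implication (b)$\Rightarrow$(c), which is the main result, is new to our knowledge.

Our construction borrows three ideas. Retaining a controller until the motion contradicts it is the principle of unfalsified control [14]. Modifying a flow in small regions to trap selected orbits goes back to Wilson's plugs [15]. Satisfying a differential inequality by uniformly small oscillations is the principle of convex integration [16].

## III. Preliminaries

### A. System Model

**Notations.** We write $|\cdot|$ for the Euclidean norm and $[a,b]$ for a line segment. Smooth means $C^\infty$. A *cutoff at scale* $\delta$ is a smooth function with values in $[0,1]$ and gradient $O(1/\delta)$, where the constant depends only on the dimension. In integrals along a solution, we omit the argument $x(t)$.

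Under fault pattern $j\in\{1,\dots,m\}$, where $m\ge2$, the system is
$$\dot x=F_j(x,u)+d,\qquad F_j(x,u)=f_j(x)+g_j(x)u. \tag{1}$$
Here $x\in\mathbb R^n$, the maps $f_j,g_j$ are smooth, and $d$ is a measurable disturbance. The input set $U\subset\mathbb R^p$ is compact and convex with nonempty interior. A *feedback* is a map from $\mathbb R^n$ to $U$. *Plant $j$* is (1) with $d=0$.

The actuator failure model of [1] is the special case
$$F_j(x,u)=f(x)+g(x)L_ju, \tag{2}$$
where the $L_j$ are distinct nonzero diagonal matrices with entries in $\{0,1\}$.

Only a compact region matters, so we may modify the dynamics far away from it. We therefore assume that some $M\ge1$ bounds $|F_j|$, the Lipschitz constants of $F_j$ in $x$ and in $u$, and the diameter of $U$.

The safe region $\mathcal C$ and the nonempty initial set $X_0\subset\operatorname{int}\mathcal C$ are compact. The pattern $j(t)$ starts at any value. It may jump from $i$ to $j$ at any time if $i\to j$, where $\to$ is a given relation such that $i\to j$ implies $i<j$. This covers both constant faults and accumulating permanent failures.

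**Definition 1 (Robust Safety).** A controller is *robustly safe* if there is $\rho>0$ such that, for every fault signal and every $|d|\le\rho$, all solutions from $X_0$ remain at distance at least $\rho$ from $\mathbb R^n\setminus\mathcal C$.

**Definition 2 (Banks).** Smooth functions $h_1,\dots,h_m$ form a *bank* if, for all $j$:

- $h_j>0$ on $X_0$ and $h_j<0$ on $\partial\mathcal C$;
- $h_j>0$ on $S_i=\{x\in\mathcal C:h_i(x)\ge0\}$ whenever $i\to j$.

The bank is *individually feasible* if $\max_{u\in U}\nabla h_j(x)F_j(x,u)>0$ whenever $x\in\mathcal C$ and $h_j(x)=0$. It is *jointly feasible* if there are $\lambda>0$ and a smooth feedback $k$ such that
$$\nabla h_j(x)F_j(x,k(x))+\lambda h_j(x)^2>0\qquad\text{for all }x\in\mathcal C\text{ and all }j. \tag{3}$$

A bank remains a bank under perturbations that are uniformly small on $\mathcal C$. On $S_j$, inequality (3) is the CBF constraint with class-$\mathcal K$ function $s\mapsto\lambda s^2$.

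### B. Nondegeneracy

**Definition 3.** A state $x$ is *separating* if at least one of the following holds.

**(I)** For all $i\ne j$, there are $u,u'\in\mathbb R^p$ such that $F_i(x,u)$, $F_j(x,u)$ and $F_j(x,u')$ are linearly independent.

**(II)** There are linear functionals $\tau,z$ with $\tau F_j(x,u)>0$ for all $j$ and all $u\in U$, such that each slope
$$s_j(u)=\frac{zF_j(x,u)}{\tau F_j(x,u)}$$
is nonconstant on $U$, and each difference $s_j-s_i$, $i\ne j$, takes both signs on $U$.

A state $x$ is *regular* if the $n\times(n+p)$ Jacobian of $F_j$ has rank $n$ at $(x,u)$ whenever $u\in U$ and $F_j(x,u)=0$.

Under (I), the plants can pass around one another. Under (II), they can overtake one another in both directions. The separating states and the regular states form open sets.

**Assumption 1.** Outside a set of zero two-dimensional Hausdorff measure, every point of $\mathcal C$ is separating and regular.

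**Proposition 1.** Consider (2), and suppose that no column of $g(x)$ is zero.

1. Condition (I) holds at $x$ if $\operatorname{rank}g(x)L_j\ge2$ and $\operatorname{rank}[g(x)L_i\ \ g(x)L_j]\ge3$ for all $i\ne j$.
2. Condition (II) holds at $x$ if $0\in\operatorname{int}U$ and $f(x)\notin\operatorname{Im}g(x)$.
3. Let $f(x)=Ax$ and $g=B$, with every $(A,BL_j)$ stabilizable. Then Assumption 1 holds under the rank conditions in 1). It also holds if $\operatorname{rank}B=1$ and $0\in\operatorname{int}U$.

*Proof.* 1) Let $G_j=g(x)L_j$. The $3\times3$ minors in (I) are polynomials in $(u,u')$ whose cubic parts are the minors of $[G_iu\ \ G_ju\ \ G_ju']$. It suffices to make these three vectors independent.

If $\operatorname{rank}G_j=2$, choose $u$ with $G_iu\notin\operatorname{Im}G_j$ and $G_ju\ne0$, and then choose $u'$ with $G_ju'$ independent of $G_ju$. If $\operatorname{rank}G_j\ge3$, it suffices to make $G_iu$ and $G_ju$ independent. Some actuator $l$ works in exactly one of the two patterns, say in $j$; the other case is symmetric. Choose $v$ with $G_iv$ independent of the $l$-th column of $g(x)$. Then $u=v+te_l$ works for large $t$.

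2) Take $\tau$ with $\tau g(x)=0$ and $\tau f(x)=1$, and take $z$ vanishing on no column of $g(x)$. Then $s_j(u)=zf(x)+zg(x)L_ju$ is nonconstant, and $s_j-s_i$ is a nonzero linear form.

3) The Hautus test gives $\operatorname{rank}[A\ \ BL_j]=n$, so all states are regular. If $\operatorname{rank}B=1$, the set $\{x:Ax\in\operatorname{Im}B\}$ is a line, and 2) applies off this line. ∎

When at most one actuator fails, the conditions in 1) follow from $\operatorname{rank}g(x)\ge3$. The Boeing 747 model in [1] has an invertible state matrix and an input matrix of rank three, so it satisfies Assumption 1 for single failures.

### C. Background

We use two published results.

*Parametric transversality* [17]. Let $H(y,w)\in\mathbb R^n$ be smooth on a product of open sets, with $0$ as a regular value. Then, for almost every $w$, the zero set of $H(\cdot,w)$ is empty or a manifold of codimension $n$.

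*Putinar's theorem* [18]. Let $p_1,\dots,p_s$ be polynomials, one of which is $R^2-|x|^2$. Every polynomial that is positive on $\{p_1\ge0,\dots,p_s\ge0\}$ equals $\sigma_0+\sum_l\sigma_lp_l$ for some SOS polynomials $\sigma_l$.

## IV. Safe Control Under Unknown Faults

**Problem Statement:** Determine when a single feedback $u=k(x)$ is robustly safe, and when this can be certified by (3).

### A. Passive Strategy

We first build a local feedback under which plant $i$ mostly receives an input $b$, while every other plant mostly receives an input $a$.

**Lemma 1.** Let $\bar x$ be separating, let $i$ be a pattern, let $a_0,b_0\in U$, and let $\varepsilon>0$. There exist $a,b\in U$ within $\varepsilon$ of $a_0,b_0$, an open ball $W$ centered at $\bar x$, and $c\ge1$ with the following property.

For every set $D\subset\mathbb R^n$ and every $\delta>0$, there is a smooth $(c/\delta)$-Lipschitz feedback $\kappa$ that equals $a$ at distance at least $c\delta$ from $D$. Every solution of plant $j$ under $\kappa$ that stays in $W$ on an interval of length $T$ satisfies:

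- **(S1)** $\int|\kappa-a|\,dt\le\varepsilon T+c\delta$ if $j\ne i$;
- **(S2)** $\int\operatorname{dist}(\kappa,[a,b])\,dt\le\varepsilon T+c\delta$ if $j=i$;
- **(S3)** $\int|\kappa-b|\,dt\le\varepsilon T+c\delta$ if $j=i$ and the solution stays in $D$.

*Proof.* **Case (I).** Linear independence is the nonvanishing of a polynomial. We can therefore choose $a,b\in U$ close to $a_0,b_0$ such that
$$F_i(\bar x,b),\quad F_j(\bar x,b),\quad F_j(\bar x,a)$$
are independent for all $j\ne i$. Using (I) with the indices exchanged, we also make $F_i(\bar x,b)$ and $F_i(\bar x,a)$ independent.

Take a generic linear map $P:\mathbb R^n\to\mathbb R^2$ with $PF_i(\bar x,b)=0$. Then $PF_j(\bar x,a)$ and $PF_j(\bar x,b)$ are independent for $j\ne i$. After a change of coordinates in $\mathbb R^2$, we have $PF_i(\bar x,a)=(1,0)$. The flow-box theorem gives a smooth map $\pi$, which we extend with bounded derivative, such that
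$$D\pi(\bar x)=P,\qquad D\pi(x)F_i(x,b)=0\quad\text{near }\bar x.$$
There are linear functionals $\omega_j$ on $\mathbb R^2$ and a constant $V$ such that, near $\bar x$,
$$\omega_jD\pi(x)F_j(x,v)\ge1,\qquad |D\pi(x)F_j(x,v)|\le V\qquad(j\ne i,\ v\in[a,b]). \tag{4}$$

Fix an integer $N\ge8$ with $8MV|\omega_j|/N\le\varepsilon$ for all $j\ne i$. Distinct points of the lattice
$$\Lambda=\{(s,\ t+s/N):s,t\in\mathbb Z\}$$
are at distance at least $1$. Let $\Phi:\mathbb R^2\to[0,1]$ be smooth and $\Lambda$-periodic, equal to $1$ within distance $1/N$ of $\Lambda$ and to $0$ beyond distance $2/N$. Choose $W$ so small that the preceding identities and bounds hold on it, and that $w(x)=D\pi(x)F_i(x,a)$ satisfies
$$w_1\ge\tfrac12,\qquad |w_2|\le w_1/(2N^2).$$
Let $\theta$ be a cutoff at scale $\delta$ that equals $1$ on $D$ and $0$ at distance at least $\delta$ from $D$. Define
$$\kappa(x)=a+\theta(x)\,\Phi(\pi(x)/\delta)\,(b-a).$$
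Property (S2) is immediate. Put $y=\pi(x)/\delta$.

For $j\ne i$, (4) shows that $\omega_jy$ increases at rate at least $1/\delta$. The total time spent in any one disc of radius $2/N$ is therefore at most $4|\omega_j|\delta/N$. The discs are at least $1/2$ apart, so at most $1+2VT/\delta$ of them are visited. This proves (S1).

For plant $i$ in $D$, we have $\dot y=(1-\Phi(y))w(x)/\delta$. Suppose that $y_1$ increases by more than $N$. Among the $N$ integers in $[y_1(0),y_1(0)+N)$, one is the abscissa of a lattice point whose ordinate is within $1/(2N)$ of $y_2(0)$. When $y_1$ reaches that integer, $y_2$ has changed by at most $1/(2N)$, so $\Phi(y)=1$. By uniqueness of solutions, $y$ is constant from then on, which is a contradiction. Hence $\int(1-\Phi)\,dt\le2N\delta$, proving (S3).

**Case (II).** Take $a=a_0$. Since $s_i$ is a nonconstant ratio of affine functions, we can choose $b$ close to $b_0$ such that
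$$\alpha_j:=s_j(a)-s_i(b)\ne0\qquad\text{for all }j,\text{ including }j=i.$$

*Step 1: a planar problem.* Given $\varepsilon'>0$, we construct a smooth map $\Psi:[0,T_0]\times\mathbb R\to U$. It is periodic in its second argument and equals $a$ near both ends of $[0,T_0]$. Every solution of $d\zeta/d\xi=s_j(\Psi(\xi,\zeta))$ will satisfy
$$\int_0^{T_0}|\Psi-b|\,d\xi\le\varepsilon'T_0\quad(j=i),\qquad \int_0^{T_0}|\Psi-a|\,d\xi\le\varepsilon'T_0\quad(j\ne i). \tag{5}$$

For each $j\ne i$, choose $u_j\in U$ and $d_j>0$ with
$$d_j\big(s_j(u_j)-s_i(u_j)\big)=5\operatorname{sign}\alpha_j.$$
Let $J$ bound all the numbers $d_j|s_l(u_j)-s_i(u_j)|$. Divide the $\xi$-axis into *free phases* of length $\Delta\ge2J/\min_j|\alpha_j|$, separated by *kicks*. The kicks cycle through the indices $j\ne i$. Kick $j$ has length $d_j$, and during it $\Psi\equiv u_j$.

Let $\zeta_*$ be a continuous function with slope $s_i(b)$ in free phases and slope $s_i(u_j)$ in kick $j$. Put $y=\zeta-\zeta_*(\xi)$. In free phases, set
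$$\Psi=a+\chi(y)(b-a).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth with period $R\ge4+2J$. It equals $1$ on $[-1,1]$ and vanishes outside the *rails* $[-2,2]+R\mathbb Z$.

For plant $i$, the coordinate $y$ is constant during kicks. In free phases, $dy/d\xi$ has the sign of $\alpha_i$, and its modulus lies between two fixed positive multiples of $1-\chi(y)$. It cannot cross an interval where $\chi=1$, so it moves by at most $R$. The integral of $1-\chi$ over all free phases is therefore $O(R)$.

Now let $j\ne i$, and assume by reflection that $\alpha_j>0$. In free phases, $y$ moves right at speed $\alpha_j$ outside the rails, and cannot leave a rail to the left. A kick moves $y$ by at most $J$. For the rail $[-2,2]$, this gives three facts:

- If a free phase ends with $y\ge-2$, so does the next one.
- Kick $j$ takes $y\ge-2$ to $y\ge3$.
- If a free phase begins with $y>2$, then $y>2$ throughout it, and the next one begins with $y>2$.

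Thus the solution meets any given rail in at most $m$ free phases. It meets $O(1+T_0/R)$ rails, and the kicks have total length $O(1+T_0/\Delta)$. The integrals in (5), divided by $T_0$, are consequently
$$O\left(\frac1\Delta+\frac\Delta R+\frac{R+\Delta}{T_0}\right).$$
Choose $\Delta$, then $R$, then $T_0$ sufficiently large. Finally, interpolate $\Psi$ in $\xi$ over very short intervals, to make it smooth and equal to $a$ near the ends. This does not increase its Lipschitz constant in $\zeta$, so Grönwall's inequality preserves (5).

*Step 2: transfer to the system.* Normalize $|\tau|=1$, and fix $\mu>0$ with $\mu\le\tau F_j\le M$ near $\bar x$. Define the slabs
$$\Sigma_l=\{x:lT_0\delta\le\tau x\le(l+1)T_0\delta\},\qquad l\in\mathbb Z.$$
A solution near $\bar x$ crosses each slab in a time between $T_0\delta/M$ and $T_0\delta/\mu$. It moves at most $C\delta$ while doing so, where $C=MT_0/\mu$.

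Fix an integer $N$, and set $r_l=(1+(l\bmod N))(NC+2)\delta$. Let $\theta_l$ be a cutoff at scale $\delta$ that equals $1$ where $\operatorname{dist}(x,D)\le r_l$ and $0$ where $\operatorname{dist}(x,D)\ge r_l+\delta$. On $\Sigma_l$, define
$$\kappa(x)=a+\theta_l(x)\big(\Psi(\tau x/\delta-lT_0,\ zx/\delta)-a\big).$$
This feedback is smooth and $O(1/\delta)$-Lipschitz, and it equals $a$ beyond distance $O(\delta)$ from $D$.

Call a slab *mixed* if the solution has $\operatorname{dist}(x,D)\in[r_l,r_l+\delta]$ at some time in it. Over $N$ consecutive slabs, this distance changes by at most $NC\delta$, so at most one of them is mixed. In an unmixed slab, either $\kappa\equiv a$ or $\theta_l\equiv1$ along the solution. The second alternative always holds for a solution in $D$.

When $\theta_l\equiv1$, the coordinates $\xi=\tau x/\delta-lT_0$ and $\zeta=zx/\delta$ solve the planar equation with an additive error. This error tends uniformly to zero as $W$ shrinks. By Grönwall's inequality, (5) holds with $2\varepsilon'$ if $W$ is small enough. Summing over slabs bounds each integral in (S1)–(S3) by
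$$\left(\frac{2\varepsilon'M}{\mu}+\frac{M^2}{N\mu}\right)T+O(\delta).$$
Choosing $\varepsilon'$ small and $N$ large completes the proof. ∎

We next patch these local feedbacks together. The result changes the input seen by one plant while leaving the others almost unaffected.

**Lemma 2.** Fix a pattern $i$. Let $Z\subset\mathbb R^n\times U\times U$ be a compact set of triples $(x,a,b)$ such that $x$ is separating and $F_i(x,v)\ne0$ for all $v\in[a,b]$. For every $\varepsilon>0$, there is $c$ with the following property.

Let $0<\ell\le1$, let $k^0,k^1$ be smooth $(1/\ell)$-Lipschitz feedbacks, and let $K$ be compact with $(x,k^0(x),k^1(x))\in Z$ for $x\in K$. Then there is a smooth $(c/\ell)$-Lipschitz feedback $k$ such that every solution of plant $j$ under $k$, on any interval of length $T$, satisfies:

- **(O1)** $\int|k-k^0|\,dt\le\varepsilon(T+\ell)$ if $j\ne i$;
- **(O2)** $\int\operatorname{dist}(k,[k^0,k^1])\,dt\le\varepsilon(T+\ell)$ if $j=i$;
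- **(O3)** $\int|k-k^1|\,dt\le\varepsilon(T+\ell)$ if $j=i$ and the solution stays in $K$.

*Proof.* *Step 1: constants.* For a triple in $Z$, the segment $F_i(x,[a,b])$ misses the origin. The functionals that are positive on it form a nonempty open set, which contains a basis. By compactness, there are $\mu,r_0>0$ and $R_0\ge2$, depending only on $Z$, such that each triple has unit functionals $\nu_1,\dots,\nu_n$ with
$$\nu_sF_i(x',v)\ge\mu\qquad(|x'-x|\le r_0,\ v\in[a,b]), \tag{6}$$
and such that $\max_s|\nu_sy|\le2$ implies $|y|\le R_0$.

Fix $\eta,\sigma\in(0,1/5)$ with $\eta\le\mu/(12M)$. Apply Lemma 1 with tolerance $\eta$ at every triple of $Z$, and pass to a finite subcover. We obtain a finite list of data $(W,a,b,c)$ and a radius $r_1>0$. For each $(x,a_0,b_0)\in Z$, some item has $|a-a_0|,|b-b_0|\le2\eta$, and its ball $W$ contains the closed $r_1$-ball around $x$. Let $c_1$ be the largest constant $c$ in the list.

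*Step 2: construction.* Set
$$r=\frac{\min(r_0,r_1,\eta)}{R_0+2}\,\ell,\qquad t_0=\frac{\sigma r}{M},\qquad\delta=\frac{\eta t_0}{c_1}.$$
Take a maximal $r$-separated subset $x_1,x_2,\dots$ of $K$. Attach to $x_\alpha$ the basis and the list item of the triple $(x_\alpha,k^0(x_\alpha),k^1(x_\alpha))$. On the closed ball $B_\alpha$ of radius $(R_0+2)r$ around $x_\alpha$, we have
$$|k^0-a_\alpha|\le3\eta,\qquad|k^1-b_\alpha|\le3\eta.$$

The open parallelepipeds $Q_\alpha=\{x:\max_s|\nu_s(x-x_\alpha)|<2r\}$ cover $K$, and $Q_\alpha$ lies within $R_0r$ of $x_\alpha$. Define
$$\Gamma=\bigcup_\alpha\partial Q_\alpha,\qquad D_\alpha=Q_\alpha\setminus\bigcup_{\beta<\alpha}\overline Q_\beta,\qquad D_\alpha^q=\{x\in D_\alpha:\operatorname{dist}(x,\Gamma)\ge q\sigma r\}.$$
The sets $D_\alpha$ are disjoint and open, have their boundaries in $\Gamma$, and cover $K\setminus\Gamma$.

Let $\kappa_\alpha$ be the feedback of Lemma 1 for the set $D_\alpha^3$ and the scale $\delta$. It equals $a_\alpha$ outside $D_\alpha^2$. Let $\psi_\alpha$ be a cutoff at scale $\sigma r$, supported in $D_\alpha$ and equal to $1$ on $D_\alpha^1$. Define
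$$k=k^0+\sum_\alpha\psi_\alpha(\kappa_\alpha-k^0).$$
This is a smooth feedback. Its Lipschitz constant is at most $c/\ell$, where $c$ depends only on $Z,\eta,\sigma$.

*Step 3: (O1) and (O2).* Divide time into slots of length $t_0$, the last possibly shorter. A solution moves at most $\sigma r$ per slot. If it meets some $D_\alpha^2$ during a slot, then it stays in $D_\alpha^1$ throughout that slot, where $k=\kappa_\alpha$. By (S1) or (S2), this slot contributes at most $5\eta t_0$. In all other slots, $|k-k^0|\le3\eta$. Thus the integrals in (O1) and (O2) are at most
$$5\eta(T+t_0). \tag{7}$$

*Step 4: (O3).* Suppose that plant $i$ stays in $B_\alpha$ on $[t_1,t_2]$. By (6),
$$\nu_s\dot x\ge\mu-M\eta-M\operatorname{dist}(k,[k^0,k^1]).$$
Integrating and using (7) gives
$$\nu_s\big(x(t_2)-x(t_1)\big)\ge\tfrac\mu2(t_2-t_1)-\sigma r.$$
Hence, during one stay in $B_\alpha$, the solution spends time at most $22\sigma r/\mu$ within $5\sigma r$ of any given face of $Q_\alpha$.

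Consider a time window of length $r/M$. If the solution comes within $5\sigma r$ of $Q_\alpha$ during the window, it stays in $B_\alpha$ for the whole window. By volume comparison, this happens for at most $N_0=(2R_0+5)^n$ indices $\alpha$. The total time spent within $5\sigma r$ of $\Gamma$ is therefore at most
$$\frac{44nN_0M\sigma}{\mu}\left(T+\frac rM\right). \tag{8}$$

Now let the solution stay in $K$. A slot that starts in some $D_\alpha^4$ remains in $D_\alpha^3$, and contributes at most $5\eta t_0$ by (S3). Every other slot lies within $5\sigma r$ of $\Gamma$. The integral in (O3) is thus at most (7) plus $M$ times (8). Since $t_0\le\ell$ and $r/M\le\ell$, it suffices to choose $\eta$ and $\sigma$ small in terms of $\varepsilon$ and $Z$. ∎

### B. Passive Control Matches Perfect Diagnosis

We now prove the main result.

**Theorem 1.** Under Assumption 1, the following are equivalent.

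**(a)** There are continuous feedbacks $k_1,\dots,k_m$ such that the fault-aware controller $u=k_{j(t)}(x)$ is robustly safe.

**(b)** There is an individually feasible bank.

**(c)** There is a jointly feasible bank of polynomials, with $k$ in (3) polynomial on $\mathcal C$ and $k(\mathcal C)\subset\operatorname{int}U$.

**(d)** A single smooth feedback $u=k(x)$ is robustly safe.

Moreover, the bank in (c) can be chosen arbitrarily close, uniformly on $\mathcal C$, to any given bank in (b).

*Proof.* **(a)$\Rightarrow$(b).** Let $\rho$ be the safety margin. Let $\mathcal R_j$ be the closure of the set of states reached while the pattern is $j$. Then $X_0\subset\mathcal R_j$, and $\mathcal R_i\subset\mathcal R_j$ whenever $i\to j$. Write $Y_j=F_j(\cdot,k_j(\cdot))$.

Let $y$ be a point of $\mathcal R_j$ nearest to $x\notin\mathcal R_j$, and let $\nu=(x-y)/|x-y|$. Continue solutions from reached states near $y$ with the disturbance $\rho\nu$. In the limit, we obtain points
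$$y+t(Y_j(y)+\rho\nu)+o(t)\in\mathcal R_j.$$
None is nearer to $x$ than $y$, so $\nu\cdot Y_j(y)\le-\rho$. By uniform continuity, there is $r_0>0$ such that $e_j=\operatorname{dist}(\cdot,\mathcal R_j)$ satisfies $\nabla e_j\,Y_j\le-\rho/2$ almost everywhere on $\{0<e_j<r_0\}$.

Choose $0<r_1<\dots<r_m<\min(r_0,\rho)$. A sufficiently fine mollification of the functions $r_j-e_j$ is an individually feasible bank.

**(b)$\Rightarrow$(c).** We show by induction on $i$ that, after an arbitrarily small uniform change of $h_1,\dots,h_i$ on $\mathcal C$, some smooth Lipschitz feedback $k$ satisfies
$$\nabla h_j(x)F_j(x,k(x))>0\qquad\text{whenever }x\in\mathcal C,\ h_j(x)=0,\ j\le i. \tag{9}$$
For one pattern, such a feedback exists by a partition of unity, since the inputs satisfying the inequality form a convex set. This settles $i=1$.

For the induction step, let $k^0$ satisfy the inequalities for $j<i$, and let $k^1$ satisfy the inequality for $i$. These inequalities hold with a margin $\gamma>0$ on bands $\{x\in\mathcal C:|h_j|\le\eta_0\}$. We choose $\gamma$ so that this persists under small uniform changes of $k^0$.

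*Step 1: move the intersections away from degenerate states.* Shrink $k^0$ slightly toward an interior point of $U$, so that $k^0+w$ is a feedback for all small $w\in\mathbb R^p$. On the open set of regular states, consider
$$H(x,s,w)=F_i\big(x,\ (1-s)(k^0(x)+w)+sk^1(x)\big),\qquad0\le s<1.$$
At a zero of $H$, the derivative in $(x,w)$ has the same range as the Jacobian of $F_i$, and so is onto. Apply parametric transversality for $0<s<1$, and separately for $s=0$. For almost every small $w$, the zeros in $(x,s)$ form a one-dimensional manifold together with a discrete set. Replace $k^0$ by such a $k^0+w$.

Let $E$ consist of the points of $\{x\in\mathcal C:|h_i|\le\eta_0\}$ that are not separating, or at which $F_i(x,v)=0$ for some $v\in[k^0(x),k^1(x)]$. The set $E$ is compact. The endpoint $v=k^1(x)$ gives no zero in this band. Hence, by Assumption 1 and the preceding paragraph, $E$ has zero two-dimensional Hausdorff measure.

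Each Lipschitz image $(h_i,h_j)(E)\subset\mathbb R^2$ is therefore Lebesgue-null. After subtracting arbitrarily small generic constants from $h_1,\dots,h_i$, no point of $E$ has $h_i=h_j=0$ with $j<i$. Put $q=\min_{j<i}|h_j|$. For all sufficiently small $\eta>0$, the compact set
$$K=\{x\in\mathcal C:|h_i|\le\eta,\ q\le4\eta\}$$
misses $E$. We also take $\eta$ so small that, for $j\le i$, the bands $\{x\in\mathcal C:|h_j|\le\eta\}$ lie in $\operatorname{int}\mathcal C$ and have margin $\gamma$.

*Step 2: resolve the conflict on $K$.* Let $\psi$ be a cutoff equal to $0$ on $\mathcal C\cap\{q\le\eta\}$ and to $1$ on $\mathcal C\cap\{q\ge2\eta\}$. Put
$$k^*=k^0+\psi(k^1-k^0),\qquad N_j=\{x\in\mathcal C:|h_j|\le\eta/2\}.$$
Choose $t_*\in(0,1]$ with two properties. Solutions from $N_j$, $j\le i$, stay in $\mathcal C$ for time $t_*$. Along any solution from $\mathcal C$, each $h_l$ varies by less than $\eta/2$ in time $t_*$.

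Apply Lemma 2 to $k^*$, $k^1$ and $K$, with $Z=\{(x,k^*(x),k^1(x)):x\in K\}$, tolerance $\varepsilon$, and a sufficiently small $\ell\le t_*$. Let $k$ be the resulting feedback, or $k=k^*$ if $K$ is empty. Consider a solution of plant $j$ on $[0,t_*]$ that starts in $N_j$. There are three cases.

- If $j<i$, it stays where $k^*=k^0$. Then (O1) gives $\int|k-k^0|\,dt\le2\varepsilon t_*$.
- If $j=i$ and $q(x(0))\le3\eta$, it stays in $K$. Then (O3) gives $\int|k-k^1|\,dt\le2\varepsilon t_*$.
- If $j=i$ and $q(x(0))>3\eta$, it stays where $k^*=k^1$. Then (O2) gives the same bound.

In each case, for small enough $\varepsilon$,
$$h_j(x(t_*))-h_j(x(0))\ge\Big(\gamma-2\varepsilon M\max_{\mathcal C}|\nabla h_j|\Big)t_*>0. \tag{10}$$

*Step 3: average the barrier functions.* Let $\varphi_j^t$ be the flow of plant $j$ under $k$. For $j\le i$, define the smooth function
$$\tilde h_j(x)=\frac1{t_*}\int_0^{t_*}h_j(\varphi_j^t(x))\,dt.$$
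We have $|\tilde h_j-h_j|<\eta/2$ on $\mathcal C$, so the zeros of $\tilde h_j$ in $\mathcal C$ lie in $N_j$. At these zeros, (10) gives
$$\nabla\tilde h_j(x)F_j(x,k(x))=\frac{h_j(\varphi_j^{t_*}(x))-h_j(x)}{t_*}>0.$$
This completes the induction.

For $i=m$, property (9) survives $C^1$-small changes of the $h_j$ and uniformly small changes of $k$. Shrink $k$ into $\operatorname{int}U$, and approximate the $h_j$ and $k$ by polynomials on $\mathcal C$. Modify $k$ away from $\mathcal C$ so that it takes values in $U$. On the compact subset of $\mathcal C$ where $\nabla h_jF_j(x,k(x))\le0$, the function $h_j^2$ has a positive lower bound. Hence (3) holds for large $\lambda$.

**(c)$\Rightarrow$(d).** For small $|d|$, the derivative of $h_j$ under pattern $j$ is positive near $\mathcal C\cap\{h_j=0\}$. A solution with $h_j>0$ therefore cannot reach this set, and so cannot reach $\partial\mathcal C$. At a jump $i\to j$, the state lies in $S_i$, where $h_j>0$. Thus it remains in the compact set $\bigcup_jS_j\subset\operatorname{int}\mathcal C$.

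**(d)$\Rightarrow$(a).** Take $k_j=k$ for all $j$. ∎

The bank in (c) also defines a safety filter. The linear constraints
$$\nabla h_j(x)F_j(x,u)\ge-\lambda h_j(x)^2,\qquad j=1,\dots,m,$$
are strictly feasible in $U$ at every $x\in\mathcal C$. Any input satisfying them keeps the undisturbed system safe, because $\dot h\ge-\lambda h^2$ preserves positivity.

### C. Feasibility Verification

**Corollary 1.** Suppose that Assumption 1 holds, the dynamics are polynomial on $\mathcal C$, and $U$ is a polytope. Let $\mathcal C=\{h\ge0\}$ and $\partial\mathcal C=\{h=0\}$ for a polynomial $h$, and let $X_0$ be given by finitely many nonstrict polynomial inequalities. Add a redundant ball constraint to each set below.

Then (a) holds if and only if there are polynomials $h_j,k$ and numbers $\lambda,\epsilon>0$ such that each of the following, minus $\epsilon$, has a Putinar representation on the indicated set:

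1. $h_j$ on $X_0$, and $-h_j$ on $\{h\ge0,\ -h\ge0\}$;
2. $h_j$ on $\{h\ge0,\ h_i\ge0\}$, whenever $i\to j$;
3. the slack of $k(x)$ in each facet inequality of $U$, on $\mathcal C$;
4. the left side of (3), on $\mathcal C$.

*Proof.* Such representations imply (c). Conversely, under (c), all these polynomials have a positive minimum on the indicated compact sets whenever these are nonempty. Putinar's theorem applies for small $\epsilon$. ∎

The corollary gives no degree bound, and the joint search over $h_j$ and $k$ is not convex.

## V. Emulation and Joint Safety and Stability

Theorem 1 preserves safety. We next ask whether passive control can reproduce the fault-aware input itself, and how accurately it must measure the state.

**Problem Statement:** Given continuous feedbacks $k_1,\dots,k_m$, find one feedback under which plant $j$ receives approximately $k_j(x)$ most of the time.

### A. Static Emulation

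**Theorem 2.** Let $K$ be a compact set of separating states such that $F_j(x,u)\ne0$ for all $x\in K$, all $u\in U$ and all $j$. Let $k_1,\dots,k_m$ be continuous feedbacks, and let $\varepsilon>0$. There is $c\ge1$ such that, for each $\ell\in(0,1]$, some smooth $(c/\ell)$-Lipschitz feedback $k$ satisfies
$$\int|k-k_j|\,dt\le\varepsilon(T+\ell)+c\int|\dot x-F_j(x,k(x))|\,dt \tag{11}$$
for every $j$ and every absolutely continuous curve in $K$ of duration $T$.

*Proof.* By uniform approximation, we may assume that the $k_j$ are smooth and Lipschitz. It suffices to treat $\ell\le\ell_0$ for a fixed small $\ell_0$. Choose compact sets $K_1\supset\dots\supset K_m=K$ that satisfy the hypotheses, each containing the $M\ell_0$-neighborhood of the next.

We prove (11) on $K_i$ for $j\le i$, with tolerance $\varepsilon_i=4^{i-m}\varepsilon$ and a constant $c_i$ independent of $\ell$. For $i=1$, take $k=k_1$, and let $c_1\ge1$ bound the Lipschitz constants of all the $k_j$.

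Let $k^0$ be the feedback from step $i-1$. Apply Lemma 2 with $k^1=k_i$, the set $Z=K_{i-1}\times U\times U$, the scale $\ell/c_{i-1}$, and the tolerance $\varepsilon_{i-1}/(1+Mc_{i-1})$. Under the resulting feedback $k$, a solution of plant $j<i$ has
$$|\dot x-F_j(x,k^0(x))|\le M|k-k^0|.$$
The induction hypothesis with (O1), or (O3) when $j=i$, gives
$$\int|k-k_j|\,dt\le2\varepsilon_{i-1}(T+\ell) \tag{12}$$
for all solutions of plants $j\le i$ in $K_{i-1}$.

Now divide an arbitrary curve in $K_i$ into at most $T/\ell+1$ pieces of duration at most $\ell$. Compare each piece with the solution from the same initial point, which stays in $K_{i-1}$. Both $k-k_j$ and the closed-loop vector field are $(c'/\ell)$-Lipschitz, with $c'$ independent of $\ell$. By Grönwall's inequality and (12), the piece contributes at most
$$4\varepsilon_{i-1}\ell+c'e^{c'}\int|\dot x-F_j(x,k(x))|\,dt.$$
Summing over the pieces completes the induction. ∎

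Suppose that the controller applies $u=k(x+e)$, with measurement error $|e|\le\varepsilon\ell/(Mc^2)$ and disturbance $|d|\le\varepsilon/c$. Then (11) gives, for solutions in $K$,
$$\int|u-k_j(x)|\,dt\le4\varepsilon(T+\ell).$$
Thus, for fixed $\varepsilon$, a delay of order $\ell$ is compatible with measurement errors of order $\ell$. Memory cannot improve this order.

**Proposition 2.** Let $x_0\in\operatorname{int}K$, let $\gamma=|k_1(x_0)-k_2(x_0)|>0$, and let $\varepsilon\le\gamma/4$. For all small $\ell$, no causal controller guarantees
$$\int_0^T|u-k_j(x)|\,dt\le\varepsilon(T+\ell),\qquad j=1,2,$$
for all solutions in $K$ and all measurement errors $|e|\le2M\ell$.

*Proof.* Start at $x_0$, and take $T=2\ell$. The errors can hold the measurement at $x_0$ for both plants, which then receive the same input. For small $\ell$, the two desired inputs differ by at least $0.9\gamma$ throughout. Adding the two guarantees gives $1.8\gamma\ell\le6\varepsilon\ell\le1.5\gamma\ell$, a contradiction. ∎

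### B. Joint Safety and Stability

A goal set often contains equilibria, where Theorem 2 does not apply. For actuator failures, access to a clock removes this restriction, along with all rank conditions.

**Corollary 2.** Consider (2) with $0\in\operatorname{int}U$, and suppose that no column of $g$ vanishes on a compact set $K$. For all continuous feedbacks $k_j$ and every $\varepsilon>0$, there is a memoryless law $k(t,x)\in U$, 1-periodic in $t$ and smooth on $[0,1)\times\mathbb R^n$, such that
$$\int|k(t,x)-k_j(x)|\,dt\le\varepsilon(T+1)$$
along every solution of plant $j$ in $K$ of duration $T$.

*Proof.* Adjoin $t$ to the state. The new drift $(1,f)$ lies outside the image of the new input matrix. By Proposition 1, every point of $[0,1]\times K$ is separating, and no plant can rest. Apply Theorem 2 with $\ell=1$ and tolerance $\varepsilon/2$, and repeat the feedback periodically. An interval of length $T$ meets at most $T+2$ periods. ∎

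Consequently, for any $C^1$ function $V$, the increment of $V$ along such a solution differs from $\int\nabla V\,F_j(x,k_j(x))\,dt$ by at most $M\varepsilon(T+1)\max_K|\nabla V|$. Strict barrier and Lyapunov inequalities therefore transfer to the passive law.

For example, let the pattern $j$ be constant, let $K=\mathcal C$, and let $h_j$ belong to a bank. Suppose that under $k_j$ we have $\dot h_j\ge\gamma>0$ on $\mathcal C\cap\{0\le h_j\le\eta\}$, and $\dot V_j\le-\gamma$ on $S_j$ outside a goal set. For small $\varepsilon$, a passive solution from $\mathcal C\cap\{h_j\ge\eta\}$ cannot cross the band. It must also reach the goal set, since $V_j$ is bounded on $\mathcal C$.

## VI. Case Study

We give an example in which the two faults require different routes. Consider
$$\dot x=-x+\begin{pmatrix}0&0&\beta\\-1&1&1\\\beta&0&0\end{pmatrix}L_ju,\qquad U=[-\upsilon,1]^2\times[-1,1],$$
with small parameters $\beta,\upsilon\ge0$. In pattern $j\in\{1,2\}$, actuator $j$ has failed. The pattern is constant, and $X_0=\{(1,0,0)\}$.

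Let $y$ solve $\dot y=-y+w$ with $y(0)=0$, where $w=-2$ on $[2,2.1]$ and $w=1$ elsewhere. Define $Y(x_1)=y(-\ln x_1)$ on $(0,1]$. Extend it continuously by $0$ for $x_1\ge1$ and by $1$ for $x_1\le0$. The safe region is
$$\mathcal C=\big\{x:|x_1|\le2,\ |x_3|\le2,\ \big||x_2|-Y(x_1)\big|\le0.04\big\}.$$
It consists of an upper and a lower corridor that branch near the initial state.

**Fault-aware control.** At $\beta=\upsilon=0$, we have $x_1=e^{-t}$. The net input to $x_2$ ranges over $[-1,2]$ for plant 1 and over $[-2,1]$ for plant 2. Hence plant 1 can follow $-y$ and plant 2 can follow $y$, using piecewise constant functions of $x_1$. Since the drift is exponentially stable, continuous approximations of these laws are robustly safe for all small $\beta,\upsilon$. Thus (a) holds.

**The routes are forced.** Let $\beta=\upsilon=0$. On $[2,2.1]$ we have $y>0.59$, so the corridors are disjoint. If plant 1 is in the upper corridor at $t=2$, then $e=x_2-y$ satisfies $\dot e\ge-e+1$ on this interval, and
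$$e(2.1)\ge1-1.04e^{-0.1}>0.058.$$
This violates safety. So plant 1 must take the lower corridor and, by symmetry, plant 2 the upper one.

**Assumption 1 cannot be dropped.** At $\beta=\upsilon=0$, both plants have the same $x_1$ and $x_3$. Under a common smooth feedback, the right side for $x_2$ in plant 1 exceeds that in plant 2 by $u_1+u_2\ge0$. By scalar comparison, plant 1 never lies below plant 2. Hence (d) fails although (a) holds.

**Any small perturbation restores passive safety.** If $\beta>0$, the input matrix is invertible. If $\beta=0$ and $\upsilon>0$, it has rank one and $0\in\operatorname{int}U$. In both cases, Proposition 1 gives Assumption 1, and Theorem 1 gives a robustly safe static feedback.

**One barrier function does not suffice.** A jointly feasible bank with $h_1=h_2$ would ensure safety under arbitrary switching between the patterns. But an adversary can wait until $t=2$ and then select the pattern that cannot follow the current corridor. The violation above is strict, so it persists for small $\beta,\upsilon$. The barrier functions must therefore depend on the pattern, although the feedback need not.

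## VII. Conclusion

This paper showed that, for finitely many fault patterns and under Assumption 1, one smooth static feedback achieves robust safety whenever continuous feedback with perfect diagnosis does. The passive CBF approach is complete in the same sense, provided that each pattern has its own barrier function. On separating regions without equilibria, passive feedback also attains the optimal order of the tradeoff between delay and measurement accuracy.

Several questions remain open. Assumption 1 can fail near the equilibria of plants with exactly two independent input directions, and there we obtain only the time-periodic result. We have not treated continuous families of faults or asymptotic stabilization by static feedback. Quantitative bounds on the polynomial degree and on the robustness margin would be needed for practical synthesis.
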